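\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{The stochastic subgradient method has rate $k^{-\Theta(1/d)}$\\ on differences of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

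\begin{abstract}
We show that the proximal stochastic subgradient method, run without modification on a difference of Lipschitz convex functions on $\R^d$, approaches Goldstein stationarity at a polynomial rate, and that the best possible exponent is of order $1/d$. For stepsizes $k^{-\gamma}$ with $1-c/d<\gamma\le 1$, it follows that almost surely the function values converge and all limit points are stationary, with no definability or Sard-type assumption. Both conclusions can fail when $1/2\le\gamma<1-C/d$, so the Robbins--Monro conditions are not sufficient on this class.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}~\varphi(x):=g(x)+r(x),
\end{equation}
where each of $g$ and $r$ is a difference of two Lipschitz convex functions, or \emph{DC} for short. We access $g$ through stochastic subgradients and $r$ through its proximal map
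\[
\prox_{\alpha r}(x):=\argmin_y\left\{r(y)+\tfrac1{2\alpha}\|y-x\|^2\right\}.
\]
The decompositions into convex functions are unknown to the algorithm.

On bounded sets, the DC class contains all weakly convex functions and is closed under sums, products, maxima, minima and compositions \cite{hartman}. It therefore includes the losses of ReLU networks, as well as regularizers such as the capped $\ell_1$ penalty, which are not weakly convex. Unlike the class of semialgebraic functions, it is also closed under expectations, provided the Lipschitz constants of the convex parts are integrable.

The basic algorithm for \eqref{eq:problem} draws a stochastic subgradient $G_t$ of $g$ at $x_t$ and takes
\[
x_{t+1}\in\prox_{\alpha_t r}(x_t-\alpha_tG_t).
\]
When $g$ is weakly convex and $r$ is convex, Davis and Drusvyatskiy \cite{dd} proved that each step decreases the Moreau envelope of $\varphi$ in expectation, up to an error of order $\alpha_t^2$. This gives the dimension-free rate $O(k^{-1/4})$. It also gives almost sure stationarity of limit points under the Robbins--Monro conditions $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ \cite{lm}, as in the smooth case \cite{bt}. The argument of \cite{dd} needs both convexity hypotheses.

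Much less is known once concave kinks are allowed. The asymptotic theorems of \cite{en,bhs,ddkl,bp} give no rate. They also rely on a Sard-type property, namely that the critical values contain no interval. Definable functions have this property, but DC functions need not. Without it, only the limit points near which the iterates spend a positive fraction of their time are known to be stationary \cite{bpr}.

The Moreau envelope of a DC function is in general not smooth, so we measure progress as proposed by Goldstein \cite{goldstein}. Let $\partial$ denote the Clarke subdifferential, and set
\[
\partial_\delta g(x):=\conv\bigcup_{\|y-x\|\le\delta}\partial g(y),
\qquad
\cS_\delta(x):=\dist\big(0;\,\partial_\delta g(x)+\partial_\delta r(x)\big).
\]
We call $x$ \emph{stationary} if $0\in\partial g(x)+\partial r(x)$. The Clarke subdifferential is upper semicontinuous with compact convex values, so $x$ is stationary exactly when $\cS_\delta(x)=0$ for all $\delta>0$. For $r=0$, the inequality $\cS_\delta(x)\le\varepsilon$ is the usual notion of $(\delta,\varepsilon)$-stationarity.

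We prove that the descent estimate of \cite{dd} has an analogue for all DC problems, in which the error $\alpha_t^2$ becomes $\alpha_t^{1+\kappa}$ with $\kappa$ of order $1/d$. We also prove that this order is the right one. There are two consequences.
\begin{enumerate}
\item \textbf{The rate is $k^{-\Theta(1/d)}$.} After $T$ steps of a suitable constant length, a random iterate satisfies $\EE\,\cS_\delta=O(T^{-1/(21d+5)})$. The constant depends only on $d$, $\delta$, the Lipschitz bound and the initial gap (Corollary~\ref{cor:rate}). Conversely, for $d\ge3$ and every constant stepsize, there is a problem on which all iterates satisfy $\cS_\delta=\Omega(d^{-1}T^{-2/(d-2)})$, even with exact gradients. A similar bound holds for polynomially decaying steps (Theorem~\ref{thm:lower}).
\item \textbf{The critical stepsize exponent is $1-\Theta(1/d)$.} Let $\alpha_t=t^{-\gamma}$ with $\gamma\in[\frac12,1]$. If $1-\gamma<2/(21d+5)$, then almost surely $\varphi(x_t)$ converges and every limit point is stationary (Theorem~\ref{thm:as}). If $d\ge d_0+12/(1-\gamma)$, where $d_0$ is an absolute constant, both conclusions can fail (Theorem~\ref{thm:cycle}). Among these schedules, only $\alpha_t=1/t$ works in every dimension.
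\end{enumerate}
We do not determine the numerical constants hidden in $\Theta(1/d)$.

Our proof uses no smoothing. We instead track the volume of the set of subgradients seen along a stretch of the trajectory. This volume can shrink substantially only $O(d)$ times as the stretch is subdivided, and an approximate chain rule holds wherever it does not shrink. The idea is a quantitative form of Alexandrov's lemma that a convex function has essentially disjoint sets of subgradients over disjoint sets \cite[Section 1.1]{gutierrez}.

The closest rates we know for the unmodified method are those of Chzhen and Schechtman \cite{cs}. They treat subgradient descent on semialgebraic functions, with a stationarity measure that is not convexified. They ask whether the dimension dependence of their rates is intrinsic, or might be removed by a Goldstein-type convexification. Theorem~\ref{thm:lower} shows that it is intrinsic for bounds that are uniform over the DC class. It does not settle their question for a fixed semialgebraic function.

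Other algorithms have dimension-free polynomial rates. They use randomization and momentum \cite{zhang,cmo,zc}, line searches \cite{kl}, or separate oracles for the two convex parts \cite{hu}. Our lower bound shows that the basic method cannot match them. Failures of the subgradient method were previously exhibited for Lipschitz functions \cite{dand} and for path-differentiable functions \cite{rz}. Both classes are much larger than ours.

Section~\ref{sec:chain} establishes the approximate chain rule. Sections~\ref{sec:rate} and~\ref{sec:as} deduce the rate and the almost sure convergence. Section~\ref{sec:lower} contains the two lower bounds.

\section{Convergence guarantees}\label{sec:main}
We assume that $\varphi$ is bounded below and that the following hold for some $L>0$.
\begin{enumerate}
\item[(A1)] We have $g=p_1-q_1$ and $r=p_2-q_2$, where $p_1,q_1,p_2,q_2\colon\R^d\to\R$ are convex and $L$-Lipschitz.
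\item[(A2)] We can draw independent samples $\xi_0,\xi_1,\dots$ from a distribution $P$ and evaluate a measurable map $G$ with $\EE_\xi[G(x,\xi)]\in\partial g(x)$ for all $x$.
\item[(A3)] The bound $\EE_\xi\|G(x,\xi)\|^2\le L^2$ holds for all $x$.
\end{enumerate}
The projected method is covered when $\|G\|\le L$ almost surely. Indeed, if $X$ is closed and convex, $x\in X$, and $r=L\dist(\cdot\,;X)$, then $\prox_{\alpha r}(x-\alpha G)$ is the projection of $x-\alpha G$ onto $X$. Remarks~\ref{rem:local} and~\ref{rem:ad} treat local assumptions and backpropagation.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} (Proximal stochastic subgradient method)\\[2pt]
\textbf{Input:} $x_0\in\R^d$, stepsizes $\alpha_t>0$, and a horizon $T$.\\
\textbf{For} $t=0,\dots,T$: set $G_t=G(x_t,\xi_t)$ and choose $x_{t+1}\in\prox_{\alpha_tr}(x_t-\alpha_tG_t)$.\\
\textbf{Output:} $x_{t^*}$, where $t^*\in\{0,\dots,T\}$ is drawn with probability proportional to $\alpha_t$.}}
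\medskip

The proximal point is chosen by a fixed measurable rule. Let $\zeta_t\in\partial g(x_t)$ be the mean of $G_t$ given $\xi_0,\dots,\xi_{t-1}$, and set $\varepsilon_t:=G_t-\zeta_t$. By the optimality condition of the proximal problem, there is $n_t\in\partial r(x_{t+1})$ such that
\begin{equation}\label{eq:step}
x_{t+1}=x_t-\alpha_t(w_t+\varepsilon_t),\qquad w_t:=\zeta_t+n_t .
\end{equation}
The vectors $\varepsilon_t$ are martingale differences. Since $\|n_t\|\le2L$, we have
\begin{equation}\label{eq:moments}
\|w_t\|\le3L,\qquad \EE\|\varepsilon_t\|^2\le L^2,\qquad \EE\|x_{t+1}-x_t\|^2\le 9L^2\alpha_t^2,\qquad \cS_\delta\le 3L .
\end{equation}

Put $p:=p_1+p_2$, $q:=q_1+q_2$ and $K:=2L$, so that $\varphi=p-q$. The Clarke sum rule gives $\partial g\subset\partial p_1-\partial q_1$ and $\partial r\subset\partial p_2-\partial q_2$. We may thus write $w_t=u_t-v_t$ with
\[
u_t\in\partial p_1(x_t)+\partial p_2(x_{t+1}),\qquad v_t\in\partial q_1(x_t)+\partial q_2(x_{t+1}).
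\]
Both vectors have norm at most $K$. For an interval of indices $I=[a,b)$, define
\[
\alpha(I):=\sum_{t\in I}\alpha_t,\qquad \ell(I):=\sum_{t\in I}\|x_{t+1}-x_t\|,\qquad y_I:=x_b-x_a .
\]
Any two of the points $x_a,\dots,x_b$ are within $\ell(I)$ of each other. Moving the base point of the subgradient inequalities to $x_s$, we obtain for all $t\in I$, $s\in[a,b]$ and $z\in\R^d$ that
\begin{equation}\label{eq:approx}
\begin{aligned}
p(z)&\ge p(x_s)+\ip{u_t,z-x_s}-3K\ell(I),\\
q(z)&\ge q(x_s)+\ip{v_t,z-x_s}-3K\ell(I).
\end{aligned}
\end{equation}
In this section, $C$ denotes an absolute constant that may change from line to line.

\subsection{A chain rule along discrete trajectories}\label{sec:chain}
The argument in this subsection is deterministic and uses only \eqref{eq:approx} and the bounds $\|u_t\|,\|v_t\|\le K$. We measure the failure of the chain rule on $I=[a,b)$ by
\[
\err(I):=\max_{t\in I}\,\big|\varphi(x_b)-\varphi(x_a)-\ip{w_t,y_I}\big| .
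\]
For a compact set $W$ and a vector $y$, write
\[
\wid(W;y):=\max_{z\in W}\ip{z,y}-\min_{z\in W}\ip{z,y}.
\]
If $W'\subset W$ are convex bodies in $\R^d$ and $c$ is the centroid of $W$, then
\begin{align}
\max_{z\in W}\ip{z-c,y}&\ge\frac{\wid(W;y)}{d+1},\label{eq:centroid}\\
\wid(W;y)&\le d\cdot\frac{\vol W}{\vol W'}\cdot\wid(W';y).\label{eq:slab}
\end{align}
The first inequality is the classical Minkowski--Radon theorem \cite{bf}. For the second, let $\|y\|=1$ and let $\sigma$ be the largest area of a section of $W$ orthogonal to $y$. Then $\vol W'\le\sigma\wid(W';y)$. Moreover, $W$ contains two cones over that section whose heights add up to $\wid(W;y)$, so $\vol W\ge\sigma\wid(W;y)/d$.

Suppose now that an interval $R$ is divided into $M^{3d}$ consecutive nonempty intervals, called \emph{blocks}. Grouping them repeatedly, $M$ at a time, produces an $M$-ary tree of intervals of depth $3d$. Its root is $R$ and its leaves are the blocks. For an internal node $A$, set
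\[
\sigma(A):=\Big(\sum_{B\text{ child of }A}\ell(B)^2\Big)^{1/2}.
\]

\begin{lem}[Discrete chain rule]\label{lem:chain}
For every $N\ge3$, there is a partition $\cP$ of $R$ into intervals, each a union of blocks, such that
\[
\sum_{I\in\cP}\err(I)\le\frac{10\,d^3K}{N}\sum_{I\in\cP}\|y_I\|+100\,d^3KN^{3/2}\sum_{A\ \mathrm{internal}}\sigma(A).
\]
\end{lem}
\begin{proof}
Let $\eta:=K/N^2$ and let $\BB$ be the closed unit ball. To each node $A$ attach the convex body
\[
W_A:=\conv\{u_t:t\in A\}+\conv\{v_t:t\in A\}+\eta\BB .
\]
The body of a child lies in the body of its parent. Since $2N^2+1<N^3$, we have
\begin{equation}\label{eq:range}
\vol(\eta\BB)\le\vol W_A<N^{3d}\vol(\eta\BB).
\end{equation}
Let $c_A$ be the centroid of $W_A$, and define the \emph{core}
\[
W_A^\circ:=\tfrac1{d+1}c_A+\tfrac d{d+1}W_A\subset W_A .
\]
Its volume is at least $e^{-1}\vol W_A$. Call a child $B$ of $A$ \emph{heavy} if $\vol W_B>\vol W_A/N$, and \emph{light} otherwise.

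\smallskip
\emph{Construction of the partition.} We process a node $A$ as follows, beginning with the root. Let $B$ be its first heavy child, if there is one. Let $B'$ be the last child whose body $W_{B'}$ meets the core $W_B^\circ$; possibly $B'=B$. Add to $\cP$ the interval that runs from the start of $B$ to the end of $B'$. Repeat with the first heavy child after $B'$, until no heavy child remains. The children left uncovered are light, and we process each of them in the same way.

A node reached at depth $i$ has a body of volume at most $N^{-i}\vol W_R$. By \eqref{eq:range} this forces $i<3d$. The recursion therefore never reaches a leaf, and it ends with a partition of $R$.

Consider the intervals created while processing one node $A$. By the choice of $B'$, the cores of their first children are pairwise disjoint. These cores lie in $W_A$, and each has volume at least $\vol W_A/(eN)$. Hence $A$ creates at most $eN$ intervals.

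\smallskip
\emph{The error on one interval.} Let $I=[a,b)$ be created at $A$ from the children $B,B'$. Write $y:=y_I$ and $\Delta p:=p(x_b)-p(x_a)$, and define $\Delta q$ likewise. Apply \eqref{eq:approx} on $B$ with $s=a$, $z=x_b$, and on $B'$ with $s=b$, $z=x_a$. This gives
\begin{equation}\label{eq:ends}
\begin{aligned}
\ip{u_t,y}&\le\Delta p+3K\ell(B)&&\text{for }t\in B,\\
\ip{u_t,y}&\ge\Delta p-3K\ell(B')&&\text{for }t\in B',
\end{aligned}
\end{equation}
and the same inequalities for $v_t$ and $\Delta q$. Adding the two sets of inequalities, we find
\[
\max_{z\in W_B}\ip{z,y}-\min_{z\in W_{B'}}\ip{z,y}\le\omega:=6K\big(\ell(B)+\ell(B')\big)+2\eta\|y\| .
\]
Pick $\bar z\in W_B^\circ\cap W_{B'}$. The definition of the core and \eqref{eq:centroid} yield
\[
\omega\ge\max_{z\in W_B}\ip{z-\bar z,y}\ge\frac1{d+1}\max_{z\in W_B}\ip{z-c_B,y}\ge\frac{\wid(W_B;y)}{(d+1)^2}.
\]
Because $B$ is heavy, \eqref{eq:slab} transfers this bound to the parent:
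\[
\wid(W_A;y)\le d(d+1)^2N\omega\le4d^3N\omega .
\]
Now let $t\in I$ be arbitrary. Compare $u_t$ with one vector indexed in $B$ and one indexed in $B'$. By \eqref{eq:ends},
\[
|\Delta p-\ip{u_t,y}|\le\wid\big(\{u_s\}_{s\in A};y\big)+3K\big(\ell(B)+\ell(B')\big).
\]
The same holds for $q$ and $v_t$. Widths add under Minkowski sums, so
\[
\err(I)\le\wid(W_A;y)+\omega\le5d^3N\omega=30\,d^3KN\big(\ell(B)+\ell(B')\big)+\frac{10\,d^3K}{N}\|y_I\| .
\]

Finally, the intervals created at $A$ are disjoint and number at most $eN$. By the Cauchy--Schwarz inequality, the quantities $\ell(B)+\ell(B')$ sum over them to at most $2\sqrt{eN}\,\sigma(A)$. Since $60\sqrt e<100$, summing over $A$ proves the lemma.
\end{proof}

\subsection{Rate of convergence}\label{sec:rate}
Lemma~\ref{lem:chain} yields descent over a long enough window of iterations. The partition depends on the whole trajectory, so its endpoints are not stopping times. This is harmless, because the noise only needs to be averaged over the blocks, which are deterministic.

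\begin{lem}[Descent over a window]\label{lem:descent}
Fix $\delta>0$ and an integer $N\ge3$, and set $\mu:=\frac\delta LN^{-(21d+1)}$. Let $R=[a,b)$ be a deterministic interval made of $N^{21d}$ deterministic blocks $B$, each with $\mu\le\alpha(B)\le2\mu$. Suppose $\alpha_t\le\mu/N^2$ for all $t\in R$. Then there is a random variable $Z\ge0$ such that
\[
\varphi(x_b)+\frac12\sum_{t\in R}\alpha_t\,\cS_\delta(x_t)^2\le\varphi(x_a)+Z
\qquad\text{and}\qquad
\EE Z\le\frac{Cd^6L^2\alpha(R)}{N^2}.
\]
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:chain} with $M=N^7$, and put $\theta:=10d^3K/N$. Let $\bar w_I$ and $\bar\varepsilon_I$ be the averages of $w_t$ and $\varepsilon_t$ over $I$ with weights $\alpha_t$. Then $y_I=-\alpha(I)(\bar w_I+\bar\varepsilon_I)$ by \eqref{eq:step}, and Young's inequality gives
\[
\ip{\bar w_I,y_I}+\theta\|y_I\|\le\alpha(I)\left(-\tfrac12\|\bar w_I\|^2+\tfrac32\|\bar\varepsilon_I\|^2+\tfrac32\theta^2\right).
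\]
The increment of $\varphi$ over $I$ is at most $\ip{\bar w_I,y_I}+\err(I)$. By Jensen's inequality,
\[
\sum_{I\in\cP}\alpha(I)\|\bar w_I\|^2\ge\alpha(R)\|\bar w_R\|^2,
\qquad
\sum_{I\in\cP}\alpha(I)\|\bar\varepsilon_I\|^2\le\sum_{B\text{ block}}\alpha(B)\|\bar\varepsilon_B\|^2 .
\]
If $\ell(R)\le\delta$, then $\bar w_R\in\partial_\delta g(x_t)+\partial_\delta r(x_t)$ for every $t\in R$. Otherwise we use $\cS_\delta\le3L$. In both cases,
\[
\cS_\delta(x_t)^2\le\|\bar w_R\|^2+9L^2\ell(R)^2/\delta^2\qquad\text{for all }t\in R .
\]
Summing the increments over $\cP$, we obtain the first claim with
\[
Z:=\tfrac32\theta^2\alpha(R)+\tfrac32\sum_{B\text{ block}}\alpha(B)\|\bar\varepsilon_B\|^2+100\,d^3KN^{3/2}\sum_A\sigma(A)+\frac{9L^2\alpha(R)\ell(R)^2}{2\delta^2}.
\]

The first term equals $600\,d^6L^2\alpha(R)/N^2$. For the second, orthogonality of martingale differences gives
\[
\EE\big[\alpha(B)\|\bar\varepsilon_B\|^2\big]\le L^2\max_{t\in B}\alpha_t\le L^2\alpha(B)/N^2 .
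\]
For the third, \eqref{eq:moments} and Minkowski's inequality give $\EE\,\ell(I)^2\le9L^2\alpha(I)^2$ for every deterministic interval $I$. Each child $B$ of $A$ has $\alpha(B)\le2\alpha(A)/M$, so
\[
\EE\,\sigma(A)\le3L\Big(\sum_B\alpha(B)^2\Big)^{1/2}\le3\sqrt2\,L\,\alpha(A)\,N^{-7/2}.
\]
The numbers $\alpha(A)$ sum to $3d\,\alpha(R)$ over the internal nodes, so the third term has mean at most $Cd^4L^2\alpha(R)/N^2$. For the fourth, we have $\alpha(R)\le2\delta/(LN)$ and hence $\EE\,\ell(R)^2\le36\delta^2/N^2$. Adding the four bounds completes the proof.
\end{proof}

We can now prove the main estimate. Set
\[
\kappa:=\frac{2}{21d+3}.
\]

\begin{thm}[Proximal stochastic subgradient method]\label{thm:rate}
For every nonincreasing sequence of positive stepsizes and every $\delta>0$, the output of Algorithm~1 satisfies
\[
\EE\big[\cS_\delta(x_{t^*})^2\big]\le
\frac{2\big(\varphi(x_0)-\inf\varphi\big)+Cd^6L\delta\Big(1+\sum_{t=0}^T(L\alpha_t/\delta)^{1+\kappa}\Big)}{\sum_{t=0}^T\alpha_t}.
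\]
\end{thm}
\begin{proof}
By continuing the method with $\alpha_t=\alpha_T$ for $t>T$, we may assume $\sum_t\alpha_t=\infty$. Put $\beta_t:=L\alpha_t/\delta$, and let $t_1\le\infty$ be the first index with $\beta_t^\kappa\le1/9$. The function $\varphi$ is $4L$-Lipschitz, so for $t<t_1$ the bounds \eqref{eq:moments} give
\begin{equation}\label{eq:initial}
\EE\left[\varphi(x_{t+1})-\varphi(x_t)+\tfrac12\alpha_t\cS_\delta(x_t)^2\right]\le17L^2\alpha_t\le CL\delta\,\beta_t^{1+\kappa}.
\end{equation}
If $t_1>T$, summing \eqref{eq:initial} finishes the proof.

Otherwise, we divide the remaining indices into windows $R_i=[t_i,t_{i+1})$. Given $t_i$, let
\[
N_i:=\big\lfloor\beta_{t_i}^{-\kappa/2}\big\rfloor\ge3,\qquad\mu_i:=\tfrac\delta LN_i^{-(21d+1)} .
\]
All $t\ge t_i$ satisfy $\alpha_t\le\frac\delta LN_i^{-(21d+3)}=\mu_i/N_i^2$. Starting at $t_i$, form $N_i^{21d}$ consecutive blocks, closing each one as soon as its stepsizes sum to at least $\mu_i$. Let $R_i$ be their union. Lemma~\ref{lem:descent} applies to $R_i$ and supplies a variable $Z_i$.

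We have $\delta/(LN_i)\le\alpha(R_i)\le2\delta/(LN_i)$, and $N_i$ is nondecreasing. Hence $\alpha(R_i)\le2\alpha(R_{i-1})$. Moreover, $N_i^{-2}\le4\beta_{t_i}^\kappa\le4\beta_t^\kappa$ for all $t\in R_{i-1}$. It follows that
\begin{equation}\label{eq:Z}
\EE Z_1\le Cd^6L\delta,\qquad\EE Z_i\le Cd^6L\delta\sum_{t\in R_{i-1}}\beta_t^{1+\kappa}\quad\text{for }i\ge2 .
\end{equation}
Sum \eqref{eq:initial} over $t<t_1$, and add the inequalities of Lemma~\ref{lem:descent} for all windows up to the one containing $T$. The function values telescope, and we obtain
\[
\frac12\sum_{t=0}^T\alpha_t\,\EE\big[\cS_\delta(x_t)^2\big]\le\varphi(x_0)-\inf\varphi+Cd^6L\delta\Big(1+\sum_{t=0}^T\beta_t^{1+\kappa}\Big).
\]
Dividing by $\frac12\sum_{t=0}^T\alpha_t$ gives the result.
\end{proof}

A constant stepsize that balances the two terms gives the announced rate.

\begin{cor}[Rate with a constant stepsize]\label{cor:rate}
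With $\alpha_t=\frac\delta L(T+1)^{-1/(1+\kappa)}$, the output of Algorithm~1 satisfies
\[
\EE\big[\cS_\delta(x_{t^*})^2\big]\le\left(\frac{2L\big(\varphi(x_0)-\inf\varphi\big)}{\delta}+Cd^6L^2\right)(T+1)^{-\frac{2}{21d+5}} .
\]
\end{cor}
\begin{proof}
The sum in the numerator of Theorem~\ref{thm:rate} equals $1$, and $\frac\kappa{1+\kappa}=\frac2{21d+5}$.
\end{proof}

\subsection{Almost sure convergence}\label{sec:as}
When the errors $Z_i$ are summable, the function values cannot keep climbing back up. This takes the place of the Sard property in the usual asymptotic analysis.

\begin{thm}[Convergence without a Sard property]\label{thm:as}
Suppose the stepsizes are nonincreasing and satisfy
\[
\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^{1+\kappa}<\infty .
\]
Then almost surely $\varphi(x_t)$ converges and $\cS_\delta(x_t)\to0$ for every $\delta>0$. In particular, every limit point of $(x_t)$ is stationary.
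\end{thm}
\begin{proof}
Since $\kappa\le1$, we have $\sum\alpha_t^2<\infty$, so the martingale $\sum\alpha_t\varepsilon_t$ converges almost surely. Hence there are random variables $\rho_t\to0$ with
\begin{equation}\label{eq:slow}
\|x_s-x_t\|\le3L\,\alpha([t,s))+\rho_t\qquad\text{for all }s\ge t .
\end{equation}
Fix a rational $\delta>0$ and form the windows $R_i$ of the previous proof. By \eqref{eq:Z}, we have $\sum_iZ_i<\infty$ almost surely. The sequence $\varphi(x_{t_i})-\sum_{j<i}Z_j$ is nonincreasing and bounded below. Therefore $\varphi(x_{t_i})$ converges and $\sum_t\alpha_t\cS_\delta(x_t)^2<\infty$. Since $\alpha(R_i)\to0$, inequality \eqref{eq:slow} shows that the whole sequence $\varphi(x_t)$ converges.

Take $t$ so large that $\rho_t\le\delta/2$, and consider the indices $s\ge t$ with $\alpha([t,s))\le\delta/(6L)$. Their stepsizes sum to at least $\delta/(6L)$. Each of them has $\|x_s-x_t\|\le\delta$, and hence $\cS_{2\delta}(x_t)\le\cS_\delta(x_s)$. Thus
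\[
\cS_{2\delta}(x_t)^2\le\frac{6L}\delta\sum_{s\ge t}\alpha_s\cS_\delta(x_s)^2\longrightarrow0 .
\]
Monotonicity of $\cS_\delta$ in $\delta$ extends this to all radii. Finally, a limit point $\bar x$ satisfies $\cS_{2\delta}(\bar x)\le\cS_\delta(x_t)$ for infinitely many $t$. So $\cS_{2\delta}(\bar x)=0$ for every $\delta>0$.
\end{proof}

\begin{rem}[Local assumptions]\label{rem:local}
Suppose (A1) and (A3) hold only on each open ball $U$, with $L$ depending on $U$. Then Theorem~\ref{thm:as} holds almost surely on the event that the iterates are bounded. To see this, fix $U$ and restrict to the event that all iterates lie in $U$. There, the pathwise inequalities remain valid after $\varepsilon_t$ is replaced by $\varepsilon_t1_{\{x_t\in U\}}$ and each step length by its upper bound $\alpha_t(\|G_t\|1_{\{x_t\in U\}}+2L)$. These variables satisfy the moment bounds \eqref{eq:moments}, so the proof is unchanged.
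\end{rem}

\section{Lower bounds}\label{sec:lower}
We now show that the factor $1/d$ is needed in both results. Throughout, $r=0$ and the oracle is exact. Our functions are continuously differentiable near every iterate, so the choice of subgradient plays no role.

In both examples we choose the trajectory first and then fit a function to it, using the standard convex interpolation formula (see for example \cite{thg}). For a convex function $q$ with a fixed selection $v(x)\in\partial q(x)$, write
\[
D_q(x',x):=q(x')-q(x)-\ip{v(x),x'-x}.
\]

\begin{lem}[Interpolation]\label{lem:interp}
Let $q$ be convex and Lipschitz. Consider points $x_t$, numbers $\psi_t$ and bounded vectors $w_t$, indexed by an arbitrary set, such that
\begin{equation}\label{eq:interp}
\psi_t+\ip{w_t,x_s-x_t}-\psi_s\le D_q(x_s,x_t)\qquad\text{for all }s,t .
\end{equation}
Define
\[
\psi(x):=\sup_t\big\{\psi_t+\ip{w_t,x-x_t}-D_q(x,x_t)\big\}.
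\]
Then $p:=\psi+q$ is convex with Lipschitz constant at most $\sup_t\|w_t+v(x_t)\|$. Moreover, $\psi(x_s)=\psi_s$ and $w_s+v(x_s)\in\partial p(x_s)$ for all $s$. If for some $s$ the slack in \eqref{eq:interp} is bounded away from zero over $t\ne s$, then $p$ is affine near $x_s$.
\end{lem}
\begin{proof}
The function $p$ is the supremum of the affine functions $\psi_t+q(x_t)+\ip{w_t+v(x_t),\,\cdot-x_t}$, whose slopes are bounded. Condition \eqref{eq:interp} says that the one indexed by $s$ attains the supremum at $x_s$. All claims follow.
\end{proof}

\begin{rem}[Backpropagation]\label{rem:ad}
Section~\ref{sec:main} uses the inclusion in (A2) only to place the mean $w(x):=\EE_\xi[G(x,\xi)]$ in $\partial p_1(x)-\partial q_1(x)$ and in the sets defining $\cS_\delta$. Its results therefore hold for any oracle with $w\in\partial p_1-\partial q_1$, once $\partial g$ is read as the smallest convex-valued map with closed graph that contains $w$.

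Backpropagation through ReLUs and $C^2$ operations has this property on every ball $U$, by induction over the network. For a ReLU, use the identity $\max\{p-q,0\}=\max\{p,q\}-q$. For a $C^2$ function of quantities $p_i-q_i$, Taylor's formula bounds the linearization error by a multiple of $\sum_i(D_{p_i}+D_{q_i})(x',x)+\|x'-x\|^2$. Lemma~\ref{lem:interp} then applies with index set $U$ and with $q$ a large multiple of $\sum_i(p_i+q_i)+\sqrt{1+\|\cdot\|^2}$. Averaging over a training set preserves the property.
\end{rem}

\subsection{The exponent must depend on the dimension}
The trajectory below turns in several orthogonal planes at geometrically spaced frequencies, as in Assouad's embedding \cite{assouad}. For every time lag, one of the planes supplies the curvature that \eqref{eq:interp} requires.

\begin{thm}[Lower bound on the rate]\label{thm:lower}
Let $d\ge3$ and $J:=\lfloor(d-1)/2\rfloor$. Fix positive stepsizes $\alpha_0,\dots,\alpha_T$, and put $Q:=\sum_t\alpha_t/\min_t\alpha_t$. There are a difference $\varphi$ of two $2$-Lipschitz convex functions on $\R^d$ and a point $x_0$ with $\varphi(x_0)-\inf\varphi\le1$ such that the subgradient method satisfies
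\[
\cS_\delta(x_t)\ge\frac{Q^{-1/J}}{7J}\qquad\text{for all }t\le T\text{ and all }\delta<1/3 .
\]
\end{thm}

We have $Q=T+1$ for every constant stepsize, and $Q=O(T\log T)$ for steps proportional to $(t+1)^{-\gamma}$ with $0\le\gamma\le1$. So the exponent in Corollary~\ref{cor:rate} is optimal up to an absolute factor.

\begin{proof}
We work in $\mathbb C^J\times\R$ and ignore any remaining coordinate. Set
\[
\tau_t:=\sum_{s<t}\alpha_s,\qquad M:=Q^{1/J},\qquad\epsilon:=\frac1{7JM},\qquad\omega_j:=\frac{M^{j-1}}{\tau_{T+1}} .
\]
Define a curve of speed $\epsilon$ and a $1$-Lipschitz convex function on $\mathbb C^J$ by
\[
y(\tau):=\Big(\frac{\epsilon}{\sqrt J\,\omega_j}\,e^{\mathrm i\omega_j\tau}\Big)_{j=1}^J,
\qquad q(y):=\frac1{\sqrt J}\sum_{j=1}^J|y^j| .
\]
Let $y_t:=y(\tau_t)$, $w_t:=(y_t-y_{t+1})/\alpha_t$ and $\psi_t:=\epsilon^2\tau_t$. Note that $\|w_t\|\le\epsilon$.

Fix distinct $s,t\le T$ and put $h:=|\tau_s-\tau_t|$. The left side of \eqref{eq:interp} is at most $2\epsilon^2h$. Since $\omega_1h\le1$ and $\omega_Jh\ge1/M$, some $j$ has $\omega_jh\in[1/M,1]$. Using $1-\cos\theta\ge\theta^2/3$ on $[0,1]$, we get
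\[
D_q(y_s,y_t)=\frac\epsilon J\sum_{j=1}^J\frac{1-\cos(\omega_jh)}{\omega_j}\ge\frac{\epsilon h}{3JM}=\frac73\,\epsilon^2h .
\]
Thus \eqref{eq:interp} holds strictly. Lemma~\ref{lem:interp} gives $\psi=p-q$, where $p$ is convex and $(1+\epsilon)$-Lipschitz. The function $\psi$ is smooth near each $y_t$, with value $\epsilon^2\tau_t$ and gradient $w_t$ at that point. Define
\[
\varphi(y,z):=\max\{\psi(y)+\epsilon z,\,-1\}=\max\{p(y)+\epsilon z,\ q(y)-1\}-q(y).
\]
By induction, the iterates started at $(y_0,0)$ are $x_t=(y_t,-\epsilon\tau_t)$, and $\varphi(x_t)=0$ for all $t\le T$. Since $\varphi$ is $3$-Lipschitz, it equals $\psi(y)+\epsilon z$ on the open ball of radius $1/3$ around $x_t$. Every Clarke subgradient on that ball has last coordinate $\epsilon$, so $\cS_\delta(x_t)\ge\epsilon$.
\end{proof}

\subsection{The Robbins--Monro conditions are not sufficient}
In this subsection the iterates are indexed from $t=1$.

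\begin{thm}[Nonstationary limit points]\label{thm:cycle}
There is an absolute constant $d_0$ with the following property. Let $\gamma\in[\frac12,1)$ and $d\ge d_0+12/(1-\gamma)$. Then there is a DC function $\varphi$ on $\R^d$, bounded below, on which the subgradient method with $\alpha_t=t^{-\gamma}$ generates a bounded sequence such that $\varphi(x_t)$ does not converge and some limit point $\bar x$ has $0\notin\partial\varphi(\bar x)$.
\end{thm}

The proof has two parts. We first find a smooth function on which a slightly inexact gradient method cycles. This is a quantitative version of a classical phenomenon: a function that is not constant on an arc of critical points \cite{whitney} can have noncritical chain-recurrent points \cite{hurley}. We then add coordinates that make the inexact trajectory exact. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $\gamma$ and $J$, but not on the iteration indices.

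\begin{lem}[An inexact trajectory that cycles]\label{lem:whitney}
There are an absolute constant $m$ and a compactly supported function $f\colon\R^{m+1}\to\R$ with Lipschitz gradient such that the following holds. For each $\gamma\in[\frac12,1)$, there is a bounded sequence satisfying
\begin{equation}\label{eq:inexact}
z_{t+1}=z_t-t^{-\gamma}\big(\nabla f(z_t)+e_t\big)
\end{equation}
with $\|e_t\|\lesssim t^{-(1-\gamma)/2}$, for which $f(z_t)$ does not converge and some limit point $\bar z$ has $\nabla f(\bar z)\ne0$.
\end{lem}
\begin{proof}
Assouad's theorem \cite{assouad} states that a doubling metric space, equipped with the square root of its metric, embeds bi-Lipschitzly in a Euclidean space. Applied to the circle, it gives an integer $m$ and a $1$-periodic map $\Gamma\colon\R\to\R^m$ with $\Gamma(0)=0$ and
\[
\|\Gamma(a)-\Gamma(b)\|^2\asymp\dist(a-b;\mathbb Z).
\]
Let $\chi(u):=3u^2-2u^3$. For $a,u\in[0,1]$, prescribe
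\[
\begin{aligned}
f&=a,&\nabla f&=0&&\text{at the points }(\Gamma(a),a)\text{ of an arc},\\
f&=\chi(u),&\nabla f&=(0,\chi'(u))&&\text{at the points }(0,u)\text{ of a segment}.
\end{aligned}
\]
The two prescriptions agree at the common endpoints. By Whitney's extension theorem \cite[Chapter VI]{stein}, data on a compact set extend to a function with Lipschitz gradient provided that, on this set,
\[
|f(z')-f(z)-\ip{\nabla f(z),z'-z}|\lesssim\|z'-z\|^2,\qquad\|\nabla f(z')-\nabla f(z)\|\lesssim\|z'-z\| .
\]
For two points of the segment, these conditions are clear. Two points of the arc have squared distance $\asymp|a-b|$, which suffices. A point of the arc with $a\le1/2$ and a point of the segment have squared distance $\asymp a+(a-u)^2\gtrsim a+u^2$. This suffices because $0\le\chi(u)\le3u^2$ and $0\le\chi'(u)\le6u$. The case $a\ge1/2$ is symmetric. So $f$ extends, and a cutoff makes it compactly supported.

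We define a bounded Lipschitz curve $z(\tau)$ in laps $n=1,2,\dots$. Lap $n$ first climbs the polygon through the points of the arc with $a=k4^{-n}$, $k=0,\dots,4^n$, spending unit time on each edge. The edges have length $O(2^{-n})$, so both $\dot z$ and $\nabla f(z)$ are $O(2^{-n})$ during the climb. The lap then descends the segment according to $\dot u=-\chi'(u)-2^{-n}$, which takes time at most $2^n$. Lap $n$ ends by time $O(4^n)$, and so for almost every $\tau$,
\[
\|\dot z(\tau)+\nabla f(z(\tau))\|\lesssim(1+\tau)^{-1/2}.
\]
Put $\tau_t:=\sum_{s<t}s^{-\gamma}$ and $z_t:=z(\tau_t)$. Integrating over $[\tau_t,\tau_{t+1}]$ gives \eqref{eq:inexact} with
\[
\|e_t\|\lesssim(1+\tau_t)^{-1/2}+t^{-\gamma}\lesssim t^{-(1-\gamma)/2}.
\]
Since the steps tend to zero, every point of the segment is a limit point of $(z_t)$. Hence $f(z_t)$ accumulates at both $0$ and $1$, and we may take $\bar z=(0,1/2)$.
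\end{proof}

\begin{lem}[Making an inexact trajectory exact]\label{lem:lift}
Fix $\gamma\in(0,1)$ and an integer $J\ge1/(1-\gamma)$. Let $f$ be $C^1$, and let $(z_t)$ be a bounded sequence satisfying \eqref{eq:inexact} with $\|e_t\|\lesssim t^{-3/J}$. Then there are a bounded sequence $y_t\in\R^{2J+3}$ and a DC function $\psi(z,y)$ such that:
\begin{enumerate}
\item[(i)] $\psi$ vanishes at each point $x_t:=(z_t,y_t)$ and is smooth near it, and $(x_t)$ is the exact gradient sequence of $f(z)+\psi(z,y)$ with steps $\alpha_t=t^{-\gamma}$;
\item[(ii)] at each limit point of $(x_t)$, every Clarke subgradient of $\psi$ has zero $z$-component.
\end{enumerate}
\end{lem}
\begin{proof}
Define phases $\phi_0(t):=\log t$ and $\phi_j(t):=t^{j/J}$ for $1\le j\le J$, so that $\phi_j'(t)\asymp t^{j/J-1}$ for all $0\le j\le J$. Define radii
\[
R_j(t):=\min\big\{1,\ t^{1-\gamma-(j+2)/J}\big\}.
\]
Each radius is a nonpositive power of $t$. In $\mathbb C^{J+1}\times\R$, set
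\[
y_t:=\big(R_0(t)e^{\mathrm i\phi_0(t)},\dots,R_J(t)e^{\mathrm i\phi_J(t)},\ t^{-1/J}\big),
\qquad
H(y^0,\dots,y^J,c):=\sum_{j=0}^J|y^j|+\sqrt{1+c^2}.
\]
The function $H$ is convex and Lipschitz, and it is smooth near each $y_t$. Differentiating $y_t$ in $t$ and using $1/J\le1-\gamma$, we find $\|y_{t+1}-y_t\|\lesssim\alpha_tt^{-2/J}$. With $\theta_j:=|\phi_j(s)-\phi_j(t)|$, we also have
\begin{equation}\label{eq:bregman}
D_H(y_s,y_t)\ge\sum_{j=0}^JR_j(s)(1-\cos\theta_j)+\tfrac16\big(s^{-1/J}-t^{-1/J}\big)^2 .
\end{equation}
The gradient that $\psi$ must have at $x_t$ is $w_t:=\big(e_t,\,(y_t-y_{t+1})/\alpha_t\big)$. We claim that
\begin{equation}\label{eq:claim}
|\ip{w_t,x_s-x_t}|\lesssim D_H(y_s,y_t)\qquad\text{for all }s\ne t .
\end{equation}

Suppose first that $s\notin[t/2,2t]$. The left side of \eqref{eq:claim} is $\lesssim\|w_t\|\lesssim t^{-2/J}$. The last term of \eqref{eq:bregman} is $\gtrsim t^{-2/J}$, so the claim holds.

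Suppose next that $s\in[t/2,2t]$, and let $k:=|s-t|\ge1$. We have $\|z_s-z_t\|\lesssim\min\{1,k\alpha_t\}$ and $\|y_s-y_t\|\lesssim\min\{1,k\alpha_tt^{-2/J}\}$. Therefore
\[
|\ip{w_t,x_s-x_t}|\lesssim\min\big\{t^{-2/J},\ k\alpha_tt^{-3/J}\big\}.
\]
In this range, $\theta_j\asymp kt^{j/J-1}$ and $R_j(s)\asymp R_j(t)$. Since $\theta_0\le\log2$, there is a largest $j$ with $\theta_j\le1$. If $j<J$, then $\theta_j\asymp t^{-1/J}\theta_{j+1}\ge t^{-1/J}$. If $j=J$, then $\theta_j=k=1$. In both cases $\theta_j\gtrsim t^{-1/J}$, and \eqref{eq:bregman} gives
\[
D_H(y_s,y_t)\gtrsim R_j(t)\,\theta_j^2\asymp\min\big\{\theta_j^2,\ k\alpha_tt^{-2/J}\theta_j\big\}\gtrsim\min\big\{t^{-2/J},\ k\alpha_tt^{-3/J}\big\}.
\]
This proves \eqref{eq:claim}.

Take $q(z,y):=\Lambda H(y)$, with $\Lambda$ so large that the left side of \eqref{eq:claim} is at most $\frac12D_q(x_s,x_t)$. Apply Lemma~\ref{lem:interp} with $\psi_t=0$. For fixed $s$, the last term of \eqref{eq:bregman} keeps the slack bounded away from zero over $t\ne s$. So $\psi=p-q$ is smooth near $x_s$ with gradient $w_s$, which proves (i).

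For (ii), let $\bar x=(\bar z,\bar y)$ be a limit point. Then $\psi(\bar x)=0$ by continuity, and the last coordinate of $\bar y$ is zero. Hence for all $t$ and all $z$ with $\|z-\bar z\|\le1$,
\[
\ip{w_t,(z,\bar y)-x_t}\lesssim t^{-2/J},\qquad D_q\big((z,\bar y),x_t\big)\ge\tfrac\Lambda6\,t^{-2/J}.
\]
The hidden constant depends on neither $\Lambda$ nor $\bar x$. So if $\Lambda$ is chosen large enough, then $\psi(z,\bar y)\le0$ for all such $z$. Since $q$ does not depend on $z$, the convex function $p(\cdot,\bar y)$ has a local maximum at $\bar z$ and is therefore constant near $\bar z$. It follows that every element of $\partial p(\bar x)-\partial q(\bar x)\supset\partial\psi(\bar x)$ has zero $z$-component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Take $f$ and $(z_t)$ from Lemma~\ref{lem:whitney}, and apply Lemma~\ref{lem:lift} with $J:=\lceil6/(1-\gamma)\rceil$. The total dimension is $m+2J+4\le m+6+12/(1-\gamma)$. We may thus set $d_0:=m+6$ and ignore any further coordinates.

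The function $f$ is DC, since adding a large multiple of $\sqrt{1+\|z\|^2}$ makes it convex. Hence
\[
\varphi(z,y):=\max\{f(z)+\psi(z,y),\ \min f-1\}
\]
is DC and bounded below. It agrees with $f+\psi$ near every iterate and every limit point, because $\psi$ vanishes at those points. The subgradient method therefore generates $(x_t)$, and $\varphi(x_t)=f(z_t)$ does not converge. Since $(y_t)$ is bounded, there is a limit point $\bar x=(\bar z,\bar y)$ with $\nabla f(\bar z)\ne0$. By (ii), every element of $\partial\varphi(\bar x)$ has $z$-component $\nabla f(\bar z)$, so $0\notin\partial\varphi(\bar x)$.
\end{proof}

\end{document}
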